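# Limits of principled analyses for first-order methods with inexact proximal operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barré, Taylor and Bach showed that the worst case of a fixed-step inexact proximal method for convex minimization is the value of a small semidefinite program when errors are measured with $\varepsilon$-subgradients. We ask whether this extends to the relative error criterion of Solodov and Svaiter, which uses the $\varepsilon$-enlargement of the subdifferential instead. We first give necessary and sufficient interpolation conditions for this notion. They form a continuous-time version of cyclic monotonicity.

We then prove that, for every fixed rational tolerance $\sigma\in(0,1)$, it is PSPACE-hard to decide whether a fixed-step method, given by its rational coefficients, satisfies a given dimension-free bound on the proximal residual. For some $c>0$, it is also NP-hard to distinguish $N$-step methods with worst-case residual at most $N^{-c}$ from those with worst-case residual at least $N^{c}$. For a single damped step, we find the exact set of damping factors and tolerances that guarantee descent, and this set is not semialgebraic.

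## 1 Introduction

Many optimization methods access their objective through its proximal map. For a closed, proper, convex function $h$ on $\mathbb R^d$ and a unit step size, this map is
$$\operatorname{prox}_h(y)=\operatorname*{argmin}_x\left\{h(x)+\tfrac12\|x-y\|^2\right\}.$$
It is often evaluated by an inner solver, which stops once an accuracy test is passed. Barré, Taylor and Bach [1] surveyed such tests. They showed that, for tests that are affine in function values and inner products, the exact worst case of any fixed-step method is the value of a semidefinite program (SDP). Their central test bounds the primal-dual gap of the subproblem, which amounts to using $\varepsilon$-subgradients.

The authors of [1] present $\varepsilon$-enlargements as the operator counterpart of this test, and they expect their methodology to carry over to monotone inclusions [1, Sections 1.2 and 2.1]. In this work, we show that enlargements are an obstacle even when the operator is still a subdifferential.

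### 1.1 Motivations, main results and outline

Our aim is to locate a limit of tractable, exact worst-case analyses. We keep the functions, the methods and the relative primal-dual test of [1, Section 4], and we replace the $\varepsilon$-subdifferential by the $\varepsilon$-enlargement. This gives the criterion of Solodov and Svaiter [18]. Let $W_\sigma(\mathcal M)$ be the worst-case residual $\|w-\operatorname{prox}_h(w)\|$ at the output $w$ of a method $\mathcal M$, over all dimensions and all starting points within distance one of a minimizer. We obtain three results.

- **Interpolation (Theorem 3.3).** Finitely many inexact subgradients come from one convex function exactly when an explicit control system has no periodic trajectory of negative cost.
- **Exact analyses (Theorem 5.3(i)).** For fixed rational $\sigma\in(0,1)$, deciding whether $W_\sigma(\mathcal M)\le\bar w$ is PSPACE-hard. The input consists of $\bar w$ and the coefficients of $\mathcal M$, in binary.
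- **Approximate analyses (Theorem 5.3(ii)).** In the same setting, it is NP-hard to tell methods with a polynomially small worst case from methods with a polynomially large one.

Section 2 presents the criterion, with a one-step guarantee that no semialgebraic formulation can describe. Section 3 gives the interpolation theorem. Section 4 shows that its conditions are PSPACE-hard to check, and Section 5 transfers hardness from interpolation data to methods. We conclude in Section 6. Two longer verifications are in the appendices.

### 1.2 Relations with earlier works

**Inexactness and enlargements.** Inexact proximal iterations go back to Rockafellar [16]. The enlargements used here are those of Burachik, Iusem and Svaiter [3], and they can be expressed through Fitzpatrick's function [8]. They underlie the hybrid proximal extragradient method [18] and its complexity analysis [10]. Lemma 2.2 and the averaging argument in Theorem 5.3 are standard in that literature.

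**Interpolation.** Exact subgradients are characterized by cyclic monotonicity [15]. For $\varepsilon$-subgradients, finitely many linear inequalities still suffice [1, Appendix B]. For enlargements, the transportation formula [4] gives necessary conditions. Our interpolating function adapts Rockafellar's supremum over chains [15], and it is an available storage function in the sense of Willems [21].

**Computer-assisted analyses and their complexity.** Performance estimation was introduced in [7] and made exact through interpolation in [19, 20]. Polynomial-size formulations are still being found, recently for stochastic oracles [9]. Some difficulties are also known. Fixing the dimension adds a rank constraint [20, Remark 3], natural interpolation conditions fail for some operator classes [17], and verifying methods on a prescribed parametric family of quadratic programs is NP-hard [14]. In our results the dimension is free, the function class and the tolerance are fixed, and only the method varies. We know of no earlier PSPACE-hardness result for performance estimation.

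Our reductions start from periodic satisfiability [13] and from the Motzkin–Straus theorem [11]. The latter is a familiar route to the hardness of quadratic minimization over a simplex (see also [12]).

### 1.3 Preliminary material

We write $\mathcal F_{0,\infty}$ for the class of closed, proper, convex functions. Throughout, $\sigma\in(0,1)$ and $\kappa=1-\sigma^2$. Step sizes equal one, since any constant step size can be absorbed into $h$.

We use the following standard facts [2]. The maps $\operatorname{prox}_h$ and $\mathrm{Id}-\operatorname{prox}_h$ are nonexpansive. The Moreau envelope
$$h_\lambda(z)=\min_x\left\{h(x)+\tfrac1{2\lambda}\|x-z\|^2\right\}$$
is continuously differentiable and increases pointwise to $h$ as $\lambda\downarrow0$. Its gradient $u=\nabla h_\lambda(z)$ belongs to $\partial h(z-\lambda u)$.

## 2 Inexactness through enlargements

### 2.1 The error criterion

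**Definition 2.1.** For $h\in\mathcal F_{0,\infty}$, let
$$\mathcal E_h(x,v)=\sup\{\langle x-z,u-v\rangle:\ z\in\mathbb R^d,\ u\in\partial h(z)\}.$$
The $\varepsilon$-enlargement of $\partial h$ at $x$ is $\{v:\mathcal E_h(x,v)\le\varepsilon\}$. A pair $(x,v)$ is an *answer* at the query point $y$ if
$$\tfrac12\|x+v-y\|^2+\mathcal E_h(x,v)\le\tfrac{\sigma^2}2\|x-y\|^2.\tag{1}$$

One has $0\le\mathcal E_h(x,v)\le h(x)+h^*(v)-\langle x,v\rangle$. The lower bound follows by taking $z=\operatorname{prox}_h(x+v)$ and $u=x+v-z$, and the upper bound follows from the subgradient inequality. Replacing $\mathcal E_h$ by this upper bound in (1) gives the primal-dual test of [1].

With $s=y-x$, condition (1) says that $\mathcal E_h(x,v)$ is at most the *allowance*
$$\bar\varepsilon=\tfrac12\left(\sigma^2\|s\|^2-\|v-s\|^2\right)=\langle v,s\rangle-\tfrac12\left(\|v\|^2+\kappa\|s\|^2\right).\tag{2}$$

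**Lemma 2.2.** *Let $(x,v)$ be an answer at $y$, let $u\in\partial h(z)$, and let $x_\star$ minimize $h$. Then*
$$\|y-v-z\|^2+\kappa\|s\|^2+2\langle x-z,u\rangle\le\|y-z\|^2,\tag{3}$$
$$\left\|y-x_\star-\tfrac2{1+\sigma}v\right\|\le\|y-x_\star\|.\tag{4}$$

*Proof.* Expanding $\langle x-z,u-v\rangle\le\bar\varepsilon$ gives (3). Since $\bar\varepsilon\ge0$, we have $\|v\|\le(1+\sigma)\|s\|$. Hence (3) with $(z,u)=(x_\star,0)$ yields $2\langle v,y-x_\star\rangle\ge\frac2{1+\sigma}\|v\|^2$, which is (4). ∎

### 2.2 Function values and a one-step example

An enlargement does not bound $h(x)$. It bounds $h$ along motions that approach $x$ at an exponential rate.

**Lemma 2.3.** *We have $\mathcal E_h(x,v)\le\varepsilon$ if and only if, for all $z$ and all $t\ge0$, the point $z_t=x+e^{-t}(z-x)$ satisfies*
$$h(z_t)\le h(z)+\langle v,z_t-z\rangle+\varepsilon t.\tag{5}$$

*Proof.* If (5) holds and $u\in\partial h(z)$, then $\langle u-v,z_t-z\rangle\le\varepsilon t$. Divide by $t$ and let $t\downarrow0$.

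Conversely, assume $\mathcal E_h(x,v)\le\varepsilon$. For any $w$, the gradient $u=\nabla h_\lambda(w)$ satisfies $\langle x-w+\lambda u,u-v\rangle\le\varepsilon$. As $\langle u,u-v\rangle\ge-\|v\|^2/4$, we get
$$\langle\nabla h_\lambda(w),x-w\rangle\le\varepsilon+\langle v,x-w\rangle+\lambda\|v\|^2/4.\tag{6}$$
Integrate along $\dot z_t=x-z_t$ and let $\lambda\downarrow0$. ∎

**Proposition 2.4.** *Let $\theta\in(0,1)$. The inequality $h(y+\theta(x-y))\le h(y)$ holds for all $h\in\mathcal F_{0,\infty}$, all $y$ and all answers at $y$ if and only if*
$$\left(1-\sqrt{1-\sigma^2}\right)\log\frac1{1-\theta}\le\theta.$$

*Proof.* We may assume $h(y)<\infty$ and $s\ne0$. Put $t=-\log(1-\theta)$ and $r=\|v-s\|/\|s\|\in[0,\sigma]$. By (5),
$$h(y-\theta s)-h(y)\le\left[\tfrac t2(\sigma^2-r^2)-\theta(1-r)\right]\|s\|^2.$$
For $r<\sigma$, equality holds with $y=1$, $(x,v)=(0,1-r)$ and $h(z)=(1-r)z-\frac12(\sigma^2-r^2)\log z$ on $(0,\infty)$. Descent is therefore guaranteed exactly when
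$$\frac t\theta\le\min_{0\le r<\sigma}\frac{2(1-r)}{\sigma^2-r^2}=\frac1{1-\sqrt\kappa},$$
where the minimum is attained at $r=1-\sqrt\kappa$. ∎

The logarithm is a classical example separating the two notions of approximate subgradient [3]. Here it shows that the valid pairs $(\sigma,\theta)$ do not form a semialgebraic set. By the Tarski–Seidenberg theorem, no SDP whose data are semialgebraic in $(\sigma,\theta)$ decides this guarantee. Under the primal-dual test, every $\theta\in[0,1]$ gives descent.

## 3 Exact worst-case analyses with enlargements

### 3.1 Fixed-step methods

A *fixed-step method* $\mathcal M$ with $N$ calls forms
$$y_k=x_0-\sum_{i=1}^{k-1}(\alpha_{k,i}v_i+\beta_{k,i}e_i),\qquad k=1,\dots,N+1,\tag{7}$$
where $(x_i,v_i)$ is an answer at $y_i$ and $e_i=y_i-x_i-v_i$. Its output is $y_{N+1}$. Up to a change of coefficients, these are the updates of [1, Section 4]. We define
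$$W_\sigma(\mathcal M)=\sup\|y_{N+1}-\operatorname{prox}_h(y_{N+1})\|.$$
The supremum runs over all dimensions, all $h\in\mathcal F_{0,\infty}$, all $x_0$ within distance one of a minimizer $x_\star$, and all sequences of answers. We call such a choice a *run*. We use the residual because $h$ can be infinite at an answer, as in the proof of Proposition 2.4.

### 3.2 Interpolation conditions

Let $I$ be a finite set. A *schedule* is a piecewise constant map $t\mapsto i(t)\in I$, with finitely many switches in bounded intervals. Let $\pi(t)\in\mathbb R^I$ be the unit vector with index $i(t)$. For a periodic schedule, the equation $\dot p=\pi-p$ has the unique periodic solution
$$p(t)=\int_0^\infty e^{-t'}\pi(t-t')\,dt'.$$
This probability vector is a fading memory of the indices used before time $t$.

**Definition 3.1.** For $A\in\mathbb R^{I\times I}$, the *cost* of a periodic schedule is the mean of $\pi^\top Ap$ over a period. We write $\operatorname{val}(A)$ for the infimum of these costs.

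The function $\operatorname{val}$ is positively homogeneous and nondecreasing in each entry. Adding a constant to all entries adds that constant to $\operatorname{val}$.

**Lemma 3.2.** *We have $\operatorname{val}(A)\le\min_{\bar p}\bar p^\top A\bar p$, the minimum being over probability vectors. If $A$ is symmetric, the cost of a schedule is the mean of $p^\top Ap$, and equality holds.*

*Proof.* Use each index $i$ during a fraction $\bar p_i$ of a period that tends to zero. Then $p(t)\to\bar p$ uniformly, and the cost tends to $\bar p^\top A\bar p$. For symmetric $A$, use $\pi^\top Ap=p^\top Ap+\frac12\frac d{dt}(p^\top Ap)$. ∎

**Theorem 3.3.** *Given finitely many triples $(x_i,v_i,\varepsilon_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, let*
$$A_{ij}=\varepsilon_i+\langle v_i,x_i-x_j\rangle.\tag{8}$$
*There exists $h\in\mathcal F_{0,\infty}(\mathbb R^d)$ with $\mathcal E_h(x_i,v_i)\le\varepsilon_i$ for all $i$ if and only if $\operatorname{val}(A)\ge0$.*

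*Proof.* For a periodic schedule, the curve $\tilde z=\sum_jp_jx_j$ satisfies
$$\dot{\tilde z}=x_{i(t)}-\tilde z,\qquad \pi^\top Ap=\varepsilon_{i(t)}+\langle v_{i(t)},x_{i(t)}-\tilde z\rangle.$$

($\Rightarrow$) By (6), $\frac d{dt}h_\lambda(\tilde z)\le\pi^\top Ap+\frac\lambda4\max_i\|v_i\|^2$. Average over a period and let $\lambda\downarrow0$.

($\Leftarrow$) Define
$$g(z)=\sup\left\{-\int_0^T\left(\varepsilon_{i(t)}+\langle v_{i(t)},x_{i(t)}-z(t)\rangle\right)dt\right\},\tag{9}$$
over all $T\ge0$ and all schedules on $[0,T]$, where $\dot z(t)=x_{i(t)}-z(t)$ and $z(0)=z$. Each term is affine in $z$, and $T=0$ shows that $g\ge0$.

For $T>0$, repeat the schedule periodically. The integral along the corresponding curve $\tilde z$ is nonnegative, and $z(t)-\tilde z(t)=e^{-t}(z-\tilde z(0))$. Hence $g(z)\le\max_i\|v_i\|\max_j\|z-x_j\|$, so $g$ is a finite convex function. Restricting (9) to schedules that start with index $i$ for a time $t$ gives (5) for $g$ and $(x_i,v_i,\varepsilon_i)$. Lemma 2.3 concludes. ∎

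**Remark 3.4.** For $\varepsilon$-subgradients, the corresponding condition is the existence of numbers $h_i$ with $h_i-h_j\le A_{ij}$. The interpolant is $\max_i\{h_i-\varepsilon_i+\langle v_i,\cdot-x_i\rangle\}$, as in [1, Appendix B]; its value at $x_i$ is at most $h_i$, which suffices. Thus, under the primal-dual test, the squared worst-case residual is the value of an SDP with $O(N^2)$ constraints. That condition only forbids negative cycles in $A$, where each term depends on two consecutive indices. In Theorem 3.3, each term depends on the whole memory $p$.

## 4 A hard interpolation problem

We use the memory $p$ to check a long computation. A schedule could erase its memory by waiting, so we also need a clock that makes waiting costly.

### 4.1 Periodic formulas

An instance of *periodic satisfiability* is a 3-CNF formula $\Psi(X,X')$ with $L$ clauses, in two copies of a tuple of Boolean variables. It is satisfiable if some sequence $(X^t)_{t\in\mathbb Z}$ satisfies $\Psi(X^t,X^{t+1})$ for every $t$. This problem is PSPACE-hard [13]. To recall why, let $X^t$ hold a configuration of a polynomial-space machine, a step counter, and the gate values of a circuit checking one transition. A formula that restarts machine and counter after acceptance, and forbids overflow, is satisfiable exactly when the machine accepts.

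Number the clauses of $\Psi(X^t,X^{t+1})$ from $tL$ to $tL+L-1$, and call them a block. Satisfiability means that one can choose a literal in each clause without *conflict*, that is, without choosing two complementary literals. Conflicts only involve equal or adjacent blocks. By the pigeonhole principle, a conflict-free choice on
$$\Theta=L(3^L+2)$$
consecutive clauses repeats a block, and so yields a periodic conflict-free choice on $\mathbb Z$.

### 4.2 A clock

Consider schedules $a(t)$ with values in a finite interval of $\mathbb Z$, whose elements we call *phases*. Let $\mu(t)$ be a probability vector on this interval with $\dot\mu_b=\mathbf 1_{b=a(t)}-\mu_b$, and put $V_b=\sum_{c\ge b}\mu_c$ for $b\in\mathbb Z$. Define
$$\vartheta=\tfrac12(1+\log2),\qquad \mathsf k(l)=\tfrac12-\vartheta l+(l-1)_+,\qquad \chi(V)=\min\left\{1,\tfrac1{2(1-V)}\right\},$$
$$\phi(V)=\int_0^V\chi-\vartheta V,\qquad H(\mu)=\sum_{b\in\mathbb Z}\phi(V_b).$$
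We have $\phi(0)=\phi(1)=0$ and $|\phi'|\le1$. In particular, $H$ is a finite sum and is invariant under translations of the phases.

**Lemma 4.1.** *(a) While the schedule uses phase $a$,*
$$\sum_c\mu_c\,\mathsf k(a-c)-\frac d{dt}H(\mu)\ \ge\ S:=\left(V_a-\tfrac12\right)_++\sum_{b<a}\left(\tfrac12-V_b\right)_++\tfrac12\sum_{b>a}V_b.$$
*(b) There is an absolute constant $c_0>0$ with the following property. If $\int_0^2S\le c_0$ and $V_a(0)\ge0.1\ge V_{a+1}(0)$ for some phase $a$, then $\mu_{a+1}(t)\ge0.4$ and $V_{a+2}(t)\le0.06$ at some time $t\in[0,2]$.*

*Proof.* (a) We have $\dot V_b=\mathbf 1_{b\le a}-V_b$, together with
$$\sum_b\dot V_b=\sum_c\mu_c(a-c),\qquad \sum_{b<a}(1-V_b)=\sum_c\mu_c(a-c-1)_+.$$
The left-hand side in (a) thus equals $\frac12+\sum_{b<a}(1-V_b)-\sum_b\chi(V_b)\dot V_b$. Use $\chi(V)(1-V)=\min\{\frac12,1-V\}$ for $b\le a$, and $\chi\ge\frac12$ for $b>a$.

(b) Suppose not, and take counterexamples with $a=0$ and $\int_0^2S\to0$. Let $U_b(t)=\mathbf 1_{a(t)\ge b}$. Along a subsequence, for $b=0,1,2$, the functions $U_b$ converge weak-\* and the $V_b$ converge uniformly. The limits satisfy $1\ge U_0\ge U_1\ge U_2\ge0$ and $\dot V_b=U_b-V_b$. For $b=0,1$, the term of index $b$ in $S$ vanishes in the limit, so almost everywhere
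$$\tfrac12(1-U_b)V_b+(U_b-U_{b+1})\left(V_b-\tfrac12\right)_++U_{b+1}\left(\tfrac12-V_b\right)_+=0.$$

Since $V_0>0$, we get $U_0=1$. For $t>\log1.8$ we then have $V_0>\frac12$, and hence $U_1=1$. So $V_1$ first reaches $\frac12$ at a time $t_*\le\log3.6<2$.

Before $t_*$ we have $U_2=0$, so $V_2(t_*)\le0.1e^{-t_*}$. Also $\frac12=1-V_1(t_*)\ge0.9e^{-t_*}$. Therefore $V_2(t_*)\le\frac1{18}<0.06$ and $V_1(t_*)-V_2(t_*)\ge\frac49>0.4$. By uniform convergence, late members of the subsequence are not counterexamples. ∎

### 4.3 The reduction

**Theorem 4.2.** *Given a rational $\gamma\in(0,1]$ and a rational $n\times n$ matrix $A$ with $|A_{ij}|\le1$ and $A_{ii}\ge1/(56n)$, it is PSPACE-hard to distinguish $\operatorname{val}(A)\le-\gamma$ from $\operatorname{val}(A)\ge0$.*

Every square matrix has the form (8): take the unit vectors as $x_j$, and set $v_i=-\sum_jA_{ij}x_j$ and $\varepsilon_i=A_{ii}$. So the interpolation problem itself is PSPACE-hard.

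*Proof.* Let $m$ be a multiple of $10L$, and let $I=\mathbb Z_m\times\{1,2,3\}$, so that $n=3m$. An index consists of a phase, which is a clause number modulo $m$, and a literal of that clause.

For indices $i,j$, let $l\in(-m/2,m/2]$ represent the phase of $i$ minus that of $j$. Put $C_{ij}=\mathsf k(l)$, so that $|C_{ij}|\le m$. Put $F_{ij}=1$ if $|l|>m/5$, or if the two literals conflict when their phases are lifted to integers with difference $l$. Otherwise put $F_{ij}=0$. The matrix $F$ is well defined because $L$ divides $m$, and it is symmetric with zero diagonal.

Let $A^0=C+40mF$. We claim that, for an absolute positive integer $c_1$,
$$\operatorname{val}(A^0)\le41m\,2^{-m/5}\ \text{ if $\Psi$ is satisfiable},\qquad \operatorname{val}(A^0)\ge\frac{2^{-c_1L}}m\ \text{ otherwise}.\tag{10}$$

For the first bound, follow a periodic conflict-free choice, spending a time $\log2$ on each clause. At time $t\in[0,\log2]$ into a step, the part of $p$ deposited at least $l\ge1$ steps earlier has mass $e^{-t}2^{1-l}$. If every lag $l$ cost $\mathsf k(l)$, the cost rate would be
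$$\tfrac12-2\vartheta e^{-t}+e^{-t}=\tfrac12-e^{-t}\log2,$$
whose integral over the step is zero. For $l\le m/5$, the relevant entry of $A^0$ is exactly $\mathsf k(l)$. Larger lags have total mass at most $2^{-m/5}$. For $m\ge20$, they have $\mathsf k(l)\ge0$, while all entries are at most $41m$. This proves the first bound for $m\ge20$. The second bound is proved in Appendix A.

Put $\gamma_0=2^{-c_1L}/(5m)$. Take $m=c_2L$, where the absolute constant $c_2\ge20$ is a multiple of $10$ large enough that $41m2^{-m/5}\le\gamma_0$ for all $L$. Then $\operatorname{val}(A^0)$ is at most $\gamma_0$ or at least $5\gamma_0$. Round the entries of $A^0$ to rationals within $\gamma_0$, subtract $3\gamma_0$ from each, and divide by $42m$. The resulting matrix has the stated properties, with $\gamma=\gamma_0/(42m)$. ∎

## 5 Methods with intractable worst cases

A method cannot impose interpolation data on its oracle. It can, however, reward the oracle for producing them, by making its own output large. We proceed in three steps.

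1. Encode a matrix $A$ in a target family of answers at one query point.
2. Find a weighted sum of norms that can be nearly maximal only if the answers reproduce $A$ closely.
3. Let the oracle evaluate this sum, and repeat to amplify the gap.

In this section, $\sigma$ is a fixed rational. We are given a rational $\gamma\in(0,1]$, an integer $r\ge1$, and a rational $n\times n$ matrix $A$ with $|A_{ij}|\le1$ and $A_{ii}\ge1/r$. We set
$$\Lambda=4\cdot3^{2r+1},\quad \nu=\frac{\sigma^2}{8n\Lambda},\quad \Gamma=\frac{7n}\kappa,\quad \tau=\frac{\kappa\nu^2\gamma^2}{10^5n\Gamma},\quad \delta=\tau^2.$$

### 5.1 A target configuration

Let $I=\{1,\dots,n\}$, give each $i\in I$ a partner $i'$, and let $J$ be the set of all $2n$ indices. Put $x_\star=0$. For arbitrary vectors $y$ and $(x_a,v_a)_{a\in J}$, define, for $a\in J$ and $b\in J\cup\{\star\}$,
$$s_b=y-x_b,\qquad E_a=\tfrac12\left(\|v_a\|^2+\kappa\|s_a\|^2\right),\qquad B_{ab}=\langle v_a,s_b\rangle-E_a.$$
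By (2), $B$ is the matrix (8) formed with the allowances. Extend $A$ by setting, for $i,j\in I$ and all $b$,
$$\hat A_{ij}=A_{ij},\qquad \hat A_{ij'}=\Lambda\mathbf 1_{i\ne j},\qquad \hat A_{i\star}=\Lambda,\qquad \hat A_{i'b}=0.$$

With orthonormal vectors $u_0$ and $(u_a,\tilde u_a)_{a\in J}$, the *target* is
$$y=u_0,\qquad x_b=\frac{2\nu}\sigma\sum_{a\in J}(\hat A_{a\star}-\hat A_{ab})u_a,\qquad v_a=u_0+\frac\sigma2u_a+t_a\tilde u_a,$$
where $t_a^2=\frac34\sigma^2-\kappa\|x_a\|^2-2\nu\hat A_{a\star}-2\delta$. This number is nonnegative, because $\|x_a\|\le\sigma/2$ and both $2\nu\Lambda$ and $2\delta$ are at most $\sigma^2/4$.

The target has a rational Gram matrix, and the vectors $v_a$, $s_b$, $v_a-s_b$ have norm at most $2$. Since $2B_{a\star}=\|y\|^2-\|y-v_a\|^2-\kappa\|s_a\|^2$ and $B_{ab}=B_{a\star}-\langle v_a,x_b\rangle$, the target satisfies
$$\langle v_a,x_b\rangle=\nu(\hat A_{a\star}-\hat A_{ab}),\qquad B_{ab}=\nu\hat A_{ab}+\delta.\tag{11}$$

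### 5.2 Recognizing the target

Consider the following quadratic forms in $(y,(v_a),(s_a))$:
$$T_i=\tau^2B_{ii}+\tau(B_{ii'}+B_{i'i})+B_{i'i'},\qquad q=\Gamma\|y\|^2-\sum_{i\in I}\left(T_i+\tfrac6\kappa B_{i'\star}\right).$$
For arbitrary vectors, the bounds $\langle v,s\rangle\le(\|v\|^2+\kappa\|s\|^2)/(2\kappa)$ and $\tau\le\kappa/4$ give
$$T_i=\langle\tau v_i+v_{i'},\tau s_i+s_{i'}\rangle-(1+\tau)(\tau E_i+E_{i'})\le\tfrac2\kappa E_{i'}-\tfrac\tau2E_i.$$
Also $B_{i'\star}\le\|y\|^2-\frac12E_{i'}$. With $\omega=\tau\kappa/(12n)$, it follows that
$$q\ \ge\ \frac\tau2\sum_{i\in I}E_i\ \ge\ \omega\Big(\sum_{j\in I}\|s_j\|^2+\sum_{i,j\in I}\|v_i-s_j\|^2\Big).$$

The difference between the two ends is a rational positive semidefinite form. Symmetric Gaussian elimination therefore gives, in polynomial time, a decomposition
$$q=\sum_k\omega_k\|Z_k\|^2.$$
Here the $\omega_k$ are positive rationals and the $Z_k$ are rational linear combinations of $y,v_a,s_a$. The list includes all $s_j$ and $v_i-s_j$ with $i,j\in I$, each with weight $\omega$.

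Let $\ell_k$ be the value of $\|Z_k\|$ at the target. By (11), the target has $0\le T_i\le5\delta$ and $B_{i'\star}=\delta$, so
$$\Gamma(1-2\delta)\le\sum_k\omega_k\ell_k^2\le\Gamma.\tag{12}$$

**Lemma 5.1.** *Assume $\operatorname{val}(A)\le-\gamma$. If $0$ minimizes $h\in\mathcal F_{0,\infty}$ and $(x_a,v_a)_{a\in J}$ are answers at $y$, then*
$$\sum_k\omega_k\ell_k\|Z_k\|\le\Gamma(1-16\delta)\|y\|.$$

*Proof.* Theorem 3.3 and Lemma 3.2 give $T_i\ge0$, and (3) gives $B_{i'\star}\ge0$. Hence $q\le\Gamma\|y\|^2$, which settles the case $y=0$. Otherwise, rescale so that $\|y\|=1$.

By Theorem 3.3, the $I\times I$ block of $B$ has nonnegative value. Some entry must therefore satisfy $B_{ij}\ge\nu A_{ij}+\nu\gamma$, and it exceeds its target value by at least $\nu\gamma/2$. Now
$$2B_{ij}=\|s_j\|^2-\|v_i-s_j\|^2-\kappa\|s_i\|^2.$$
So one of these three squared norms differs from its target value by at least $\nu\gamma/3$. The target norm is at most $2$, so the norms themselves differ by at least $\nu\gamma/15$. By (12),
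$$2\sum_k\omega_k\ell_k\|Z_k\|=\sum_k\omega_k\ell_k^2+q-\sum_k\omega_k(\|Z_k\|-\ell_k)^2\le2\Gamma-\frac{\omega\nu^2\gamma^2}{225}.$$
The choice of $\tau$ gives $\omega\nu^2\gamma^2/450\ge16\Gamma\delta$. ∎

### 5.3 Algorithm and hardness results

Discard the forms with $\ell_k=0$. Since each $\ell_k^2$ is rational, we can compute rationals $c_k$ with $(1-\delta)\omega_k\ell_k\le c_k\le\omega_k\ell_k$. Let $M\ge1$ be the least integer bounding $\sum_kc_k$, all $\ell_k$ and $1/\ell_k$, and the absolute value of the coefficient of $y$ in each $Z_k$. Set
$$K=\left\lceil\frac{36M^4}{\sigma\delta}\right\rceil,\qquad G=K^2\Gamma(1-16\delta).$$

> **Amplification procedure (AMP)**
>
> Input: $x_0$, a rational $P\ge1$, a number of rounds $Q\ge1$.
>
> Initialization: obtain an answer $(x,v)$ at $x_0$. Set $\hat x=x_0-\frac v{1+\sigma}$ and $\Delta_0=\frac{KP}{1+\sigma}v$.
>
> For $t=0,\dots,Q-1$:
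>
> 1. Obtain $2n$ answers $(x_a,v_a)_{a\in J}$ at $\hat x+\Delta_t$, and set $s_a=\hat x+\Delta_t-x_a$.
> 2. For each $k$, set $\tilde Z_k=Z_k(\Delta_t,(v_a),(s_a))$ and obtain an answer $(\tilde x_k,\tilde v_k)$ at $\hat x+K\tilde Z_k$.
> 3. Set $\Delta_{t+1}=K\sum_kc_k\left(K\tilde Z_k-\frac2{1+\sigma}\tilde v_k\right)$.
>
> Output: $\Delta=\Delta_Q/(KG^Q)$.

Since $s=v+e$ for every answer, all queries have the form (7). Every round applies the same rational linear maps. Hence the coefficients can be computed in time polynomial in $r$, $Q$ and the bit size of $(A,\gamma,P)$.

**Proposition 5.2.** *(a) If $\operatorname{val}(A)\le-\gamma$, every run satisfies $\|\Delta\|\le P(1+\delta)$.*

*(b) If $\operatorname{val}(A)\ge0$, some run in dimension $4n+2$ satisfies $\|\Delta\|\ge P(1+12\delta)^Q$. Its objective has $h(0)=0$ and $h\ge3P\|\cdot\|$, and $\|x_0\|=1$.*

*Proof.* (a) By (4), $\|\hat x-x_\star\|\le1$ and $\|\Delta_0\|\le KP$. In round $t$, evaluate $Z_k$ with $y=\hat x+\Delta_t-x_\star$. Then $\|\tilde Z_k-Z_k\|\le M$, and (4) gives
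$$\left\|K\tilde Z_k-\tfrac2{1+\sigma}\tilde v_k\right\|\le K\|\tilde Z_k\|+2\le K(\|Z_k\|+3M).$$
Lemma 5.1 and $\Gamma(1-16\delta)\ge3$ now imply
$$\|\Delta_{t+1}\|\le G(\|\Delta_t\|+1)+3K^2M^2\le G(\|\Delta_t\|+2M^2).$$
As $G\ge2$, we obtain $\|\Delta_Q\|\le G^Q(KP+4M^2)\le G^QKP(1+\delta)$.

(b) The instance is constructed in Appendix B. ∎

**Theorem 5.3.** *Fix a rational $\sigma\in(0,1)$, and consider fixed-step methods with rational coefficients written in binary.*

*(i) Given $\mathcal M$ and a rational $\bar w$, it is PSPACE-hard to decide whether $W_\sigma(\mathcal M)\le\bar w$, even under the promise that otherwise $W_\sigma(\mathcal M)\ge\bar w+9$.*

*(ii) There is $c=c(\sigma)>0$ such that, given $\mathcal M$ with $N\ge2$ calls, it is NP-hard to distinguish $W_\sigma(\mathcal M)\le N^{-c}$ from $W_\sigma(\mathcal M)\ge N^c$.*

*Proof.* For the objective of Proposition 5.2(b), all subgradients at nonzero points have norm at least $3P$. Therefore
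$$\|w-\operatorname{prox}_h(w)\|\ge\min\{\|w\|,3P\}\quad\text{for all }w.\tag{13}$$

(i) Take $(A,\gamma)$ from Theorem 4.2 and $r=56n$. Run (AMP) with $Q=1$ and $P=1/\delta$, and output $x_0+\Delta$. The residual never exceeds the distance to $x_\star$. So if $\operatorname{val}(A)\le-\gamma$, then $W_\sigma\le1+P(1+\delta)=P+2$. If $\operatorname{val}(A)\ge0$, then (13) gives $W_\sigma\ge P(1+12\delta)-1=P+11$.

(ii) Take a graph with $n$ vertices, adjacency matrix $\mathrm{Adj}$ and clique number $\mathrm{cl}$, and an integer $3\le k\le n$. The Motzkin–Straus theorem [11] states that the maximum of $p^\top\mathrm{Adj}\,p$ over probability vectors is $1-1/\mathrm{cl}$. By Lemma 3.2,
$$A=\left(1-\tfrac1{k-1}\right)\mathbf 1\mathbf 1^\top-\mathrm{Adj}\quad\text{has}\quad\operatorname{val}(A)=\tfrac1{\mathrm{cl}}-\tfrac1{k-1}.$$
This is at most $-1/n^2$ if the graph has a $k$-clique, and nonnegative otherwise. With $r=2$ and $\gamma=1/n^2$, the number $1/\delta$ is polynomial in $n$. Run (AMP) with $P=n$ and $Q=\lceil n^2/\delta\rceil$.

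In addition, perform $N_0=\lceil18n^2/\kappa\rceil$ extragradient steps. That is, starting from $z_0=x_0$, obtain an answer $(x_j,v_j)$ at $z_{j-1}$ and set $z_j=z_{j-1}-v_j$. Let $\bar x$ be the average of these $x_j$.

Inequality (3) at $(x_\star,0)$ gives $\|z_j-x_\star\|\le1$ and $\|\bar x-x_\star\|\le2/\sqrt\kappa$. Summing (3) with $z=\operatorname{prox}_h(\bar x)$ and $u=\bar x-z$ gives $2N_0\|u\|^2\le\|x_0-z\|^2\le9/\kappa$. So the residual at $\bar x$ is at most $1/(2n)$.

The method outputs $\bar x+\Delta/(4n^2)$. If there is a $k$-clique, then
$$W_\sigma\le\tfrac1{2n}+\tfrac{1+\delta}{4n}\le\tfrac1n.$$
Otherwise, use the run of Proposition 5.2(b) and answer the extragradient steps exactly, so that $\bar x=0$. The output has norm at least $12\delta Q/(4n)\ge n$, and (13) gives $W_\sigma\ge n$. The number of calls is polynomial in $n$, which provides $c$. ∎

**Remark 5.4.** Part (i) also concerns nonconvex formulations, such as the quadratically constrained programs used in [6]. Suppose a polynomial-time algorithm turned $(\mathcal M,\bar w)$ into a system of polynomial inequalities whose solvability decides whether $W_\sigma(\mathcal M)\le\bar w$. Since $\exists\mathbb R\subseteq\mathrm{PSPACE}$ [5], this would force $\exists\mathbb R=\mathrm{PSPACE}$.

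**Remark 5.5.** Part (ii) remains true when $\partial h$ is replaced by an arbitrary maximal monotone operator and $\operatorname{prox}_h$ by its resolvent. The bad instance is unchanged. The upper bound used convexity only in Lemma 5.1, through Theorem 3.3. For symmetric $A$, both uses follow from Lemma 3.2 and the inequality $p^\top Bp\ge0$ for probability vectors $p$ on $J$. That inequality is part of the transportation formula [4].

## 6 Conclusion

We characterized the finite data that are compatible with enlargements of a subdifferential, and used this to show that the approach of [1] has no polynomial-time counterpart for criterion (1), unless $\mathrm P=\mathrm{PSPACE}$. The tractability obtained in [1] thus depends on the choice of $\varepsilon$-subgradients, even for convex minimization.

The hard methods are built for the purpose and have large coefficients, so our results leave room for tight analyses of particular methods. In Theorem 5.3(i), the threshold $\bar w$ is exponentially large, so PSPACE-hardness concerns high relative accuracy. For coarse estimates we proved NP-hardness only. We do not know whether the exact problem belongs to PSPACE, or whether it stays hard for methods with bounded memory.

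## A Missing details in Theorem 4.2

We prove the second bound in (10). Assume that $\Psi$ is unsatisfiable.

**A potential on the circle.** Call *arc* a set of $2m/5+1$ consecutive phases of $\mathbb Z_m$. For a distribution supported on an arc, define $H$ by unrolling the arc onto $\mathbb Z$. Two arcs that meet cover fewer than $m$ consecutive phases, so they can be unrolled together. Hence $H$ is well defined, and
$$|H(\mu)-H(\mu')|\le m\|\mu-\mu'\|_1$$
for distributions on two such arcs. The same bound holds for disjoint arcs, because $|H|\le m$ and $\|\mu-\mu'\|_1=2$. Extend $H$ to an $m$-Lipschitz function on all distributions on $\mathbb Z_m$.

Fix a periodic schedule. Let $\mu(t)$ be the distribution of the phase under $p(t)$, and let $\varphi=p^\top Fp$. Define
$$D(t)=\int_t^{t+2}\pi^\top Cp\ -H(\mu(t+2))+H(\mu(t))+80m\,\varphi(t+2).$$
By Lemma 3.2, the mean of $D$ is twice the cost of the schedule for $A^0$. Since $\|\dot p\|_1\le2$ and $|\dot\varphi|\le2$, the function $D$ is $200m$-Lipschitz.

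**Reducing a time window to an arc.** Fix $t$. Some index $i$ satisfies $(Fp(t+2))_i\le\varphi(t+2)$. So $\mu(t+2)$ has mass at most $\varphi(t+2)$ outside the arc centered at the phase of $i$.

On $[t,t+2]$, send every phase outside this arc to its center, both in the schedule and in $\mu$. This gives a trajectory $\hat\mu$ of the kind studied in Section 4.2. Write $\hat S$ and $\hat V_b$ for the associated quantities.

For $t'\in[t,t+2]$, both $p(t')$ and $\int_t^{t+2}\pi$ are entrywise at most $e^2p(t+2)$. With $\eta=15\varphi(t+2)$, it follows that $\|\hat\mu-\mu\|_1\le\eta$ on the window. Likewise, the phase indicator vectors of the two schedules differ by at most $\eta$ in integrated $\ell_1$ norm. The modification thus changes the integral in $D$ by at most $3m\eta$, and the two values of $H$ by at most $2m\eta$ in total. Lemma 4.1(a) gives
$$D(t)\ \ge\ \int_t^{t+2}\hat S+\varphi(t+2)\ \ge\ 0.\tag{14}$$

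**Reading an assignment.** Let $\xi=\min\{c_0,10^{-4}e^{-4L}\}$. We claim that every interval $[t_0,t_0+2\Theta]$ contains a time with $D\ge\xi$. Suppose that one does not. By (14), every window starting in this interval has $\int\hat S\le c_0$ and $\eta\le0.01$.

Say that phase $a$ *leads* at time $t$ if $\mu_a(t)\ge\frac13$ and the phases $a+1,\dots,a+2m/5$ carry mass at most $0.08$. If $a$ leads at a time $t$ of the interval, then $a$ belongs to the arc of the window $[t,t+2]$, and $\hat V_a(t)\ge0.1\ge\hat V_{a+1}(t)$. By Lemma 4.1(b) and $\eta\le0.01$, phase $a+1$ leads at some time in $[t,t+2]$. Here we use that the $2m/5$ phases following $a+1$ do not wrap around to the earlier part of the arc.

To start the process, apply Lemma 4.1(b) at $t_0$ to the largest $a$ with $\hat V_a(t_0)\ge0.1$. We obtain times $t_0\le t_1\le\dots\le t_\Theta$, with gaps at most $2$, such that phase $a+k$ leads at $t_k$ for $k\ge1$. Choose an index $i_k$ of that phase with $p_{i_k}(t_k)\ge\frac19$.

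Since $\Psi$ is unsatisfiable, two of these choices conflict, say $i_k$ and $i_l$ with $k<l<k+2L$. At time $t_l+2$, their masses are at least $e^{-4L}/9$ and $e^{-2}/9$. Then
$$D(t_l)\ge\varphi(t_l+2)\ge\tfrac2{81}e^{-4L-2}>\xi,$$
a contradiction. This proves the claim.

As $D$ is nonnegative and $200m$-Lipschitz, its integral over every interval of length $2\Theta+1$ is at least $\xi^2/(400m)$. Therefore, for a suitable absolute integer $c_1$,
$$\operatorname{val}(A^0)\ge\frac{\xi^2}{800m(2\Theta+1)}\ge\frac{2^{-c_1L}}m.\qquad∎$$

## B The worst-case instance of Proposition 5.2

Assume $\operatorname{val}(A)\ge0$. We build one function for each batch of calls, and then merge these functions.

**A function for the target.** By (11), the target triples $(x_i,v_i,\nu A_{ii})_{i\in I}$ have matrix (8) equal to $\nu A$. Let $g\ge0$ be their interpolant (9). We show that $g(0)=0$ and $g(x_{k'})=0$ for all $k\in I$.

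A trajectory starting at $x_{k'}$ has the form $e^{-t}x_{k'}+\sum_jp_j(t)x_j$, where now $\dot p=\pi-p$ and $p(0)=0$. By (11), the integral in (9) equals $\nu$ times
$$\int_0^T\left(\Lambda e^{-t}\mathbf 1_{i(t)\ne k}+\pi^\top Ap\right)dt.\tag{15}$$

Let $T'=\min\{T,2r+1\}$, and let $\zeta$ be the time in $[0,T']$ spent on indices other than $k$. On $[0,T']$, the first term contributes at least $4\zeta$, by the choice of $\Lambda$. Replacing the schedule by the constant $k$ changes each of $\pi$ and $p$ by at most $2\zeta$ in integrated $\ell_1$ norm, so it changes the integral of the second term by at most $4\zeta$. The part of (15) over $[0,T']$ is therefore at least
$$A_{kk}\int_0^{T'}(1-e^{-t})\,dt.$$
This is nonnegative, and it is at least $2$ when $T>T'$.

In the latter case, repeat the schedule on $[T',T]$ periodically. Then $p$ is within $2e^{-(t-T')}$ of the periodic solution in $\ell_1$ norm, so the remaining part of (15) is at least $-2$. Hence (15) is nonnegative, and $g(x_{k'})=0$. Starting from $0$ replaces the indicator in (15) by $1$, so $g(0)=0$ as well.

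Let $h^\circ$ be $g$ plus the indicator of the convex hull of $0$ and the $x_a$. Inequality (5) survives this restriction, so $\mathcal E_{h^\circ}(x_i,v_i)\le\nu A_{ii}$. Each $x_{k'}$ minimizes $h^\circ$, and $v_{k'}$ is orthogonal to the domain by (11), so $v_{k'}\in\partial h^\circ(x_{k'})$. The allowances are $B_{aa}=\nu\hat A_{aa}+\delta$. Thus every target pair has $\mathcal E_{h^\circ}(x_a,v_a)\le\bar\varepsilon_a-\delta$.

**The run.** Work in $\mathbb R^{4n+2}$ with $\|x_0\|=1$. Answer the first call with $(0,(1+\sigma)x_0)$, so that $\hat x=0$ and $\|\Delta_0\|=KP$. Each round has two batches, and we give each batch a scale $R$.

*First batch.* Put $R=\|\Delta_t\|$, and choose an orthogonal map $O$ with $ROu_0=\Delta_t$. Return the target pairs transformed by $RO$, and associate with them the function $R^2h^\circ(O^\top\cdot/R)$.

*Second batch.* Put $R=K\|\Delta_t\|$. The queries $y_k=K\tilde Z_k$ have norms $R\ell_k$ and lie in a subspace of dimension $4n+1$. Take a unit vector $u$ orthogonal to this subspace, and return
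$$\tilde x_k=\tfrac12(y_k+\|y_k\|u),\qquad \tilde v_k=\tfrac12(1-\delta)(1+\sigma)(y_k-\|y_k\|u).$$
The vector $\tilde v_k$ is normal at $\tilde x_k$ to the cone $\{z+\lambda u: z\perp u,\ \lambda\ge\|z\|\}$. Associate with this batch the indicator of that cone intersected with the ball of radius $MR$ centered at $0$. For this function the pairs have $\mathcal E=0$, while their allowances are
$$\tfrac14\left(\sigma^2-(\sigma-\delta(1+\sigma))^2\right)\|y_k\|^2\ \ge\ \frac{\sigma\delta R^2}{4M^2}.$$

By (12),
$$\|\Delta_{t+1}\|\ge\langle\Delta_{t+1},u\rangle=K^2\|\Delta_t\|(1-\delta)\sum_kc_k\ell_k\ge K^2\Gamma(1-4\delta)\|\Delta_t\|\ge G(1+12\delta)\|\Delta_t\|.$$
This gives the announced lower bound on $\|\Delta\|$.

**One objective for all batches.** Number the batches $b=1,\dots,2Q$, with functions $h_b$ and scales $R_b$. We have shown the following.

- The scales satisfy $R_1=KP$ and $R_{b+1}\ge KR_b$.
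- Each $h_b$ satisfies $h_b\ge h_b(0)=0$, and its domain lies in the ball of radius $MR_b$.
- Each pair of batch $b$ satisfies $\|x\|+\|v\|\le3MR_b$ and $\mathcal E_{h_b}(x,v)\le\bar\varepsilon-\sigma\delta R_b^2/(4M^2)$.

Put $\rho_b=3MR_b/K$ and
$$h(z)=\min\Big\{\sum_b\big(h_b(z_b)+\rho_b\|z_b\|\big):\ \sum_bz_b=z\Big\}.$$
The domains are bounded, so $h\in\mathcal F_{0,\infty}$ and the minimum is attained whenever it is finite. Moreover $h(0)=0$ and $h\ge\rho_1\|\cdot\|\ge3P\|\cdot\|$. In particular $(1+\sigma)x_0\in\partial h(0)$, so the first call is answered correctly.

Let $w\in\partial h(z)$, and let $z=\sum_cz_c$ be an optimal decomposition. Then $w$ is a subgradient of $h_c+\rho_c\|\cdot\|$ at $z_c$ for every $c$, so $\langle w,z_c\rangle\ge\rho_c\|z_c\|$. For a given $b$, we can write $w=w_b+\rho_b\mathbf n$, where $w_b\in\partial h_b(z_b)$, $\|\mathbf n\|\le1$ and $\langle\mathbf n,z_b\rangle\ge0$. A pair $(x,v)$ of batch $b$ therefore satisfies
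$$\begin{aligned}\langle x-z,w-v\rangle&=\langle x-z_b,w_b-v\rangle+\rho_b\langle x-z_b,\mathbf n\rangle+\sum_{c\ne b}\langle z_c,v-w\rangle\\&\le\mathcal E_{h_b}(x,v)+\rho_b\|x\|+\sum_{c\ne b}(\|v\|-\rho_c)\|z_c\|.\end{aligned}$$

The terms with $c>b$ are nonpositive, since $\rho_c\ge3MR_b\ge\|v\|$. For the others, $\sum_{c<b}\|z_c\|\le2MR_b/K\le\rho_b$. By the choice of $K$,
$$\mathcal E_h(x,v)\le\mathcal E_{h_b}(x,v)+\rho_b(\|x\|+\|v\|)\le\mathcal E_{h_b}(x,v)+\frac{9M^2R_b^2}K\le\bar\varepsilon.$$
All the pairs are thus answers for the single function $h$. ∎
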